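# Stochastic BFGS on Self-Concordant Problems: An Exponential Lower Bound, and a Polynomial Bound with Forgetting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study BFGS methods that minimize an expectation by taking one step on each fresh batch of samples. We assume that empirical averages are self-concordant, that each sample Hessian is at most $L$ times the true Hessian, and that the gradient has finite variance $\sigma^2$ in the local norm at the minimizer. With the classical update, Armijo–Wolfe or curvature-adaptive steps can require $e^{\Delta/4}$ samples, where $\Delta$ is the initial gap. This happens in two variables, from the exact initial Hessian, for every batch schedule. Capping the step and shrinking the BFGS matrix slightly at each iteration gives a polynomial bound. At fixed confidence and with polynomially large batches, most of the first $O(n(1+\Delta+\log\kappa_0)+\log\epsilon^{-1})$ iterates are $\epsilon$-optimal, where $n$ is the dimension and $\kappa_0$ measures the error of the initial matrix. With control-variate restarts, the method reproduces the first-order error of the empirical risk minimizer in one pass, after a burn-in that is polylogarithmic in $\kappa_0$.

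## A. Introduction

Zhou, Gao, and Goldfarb (2017) introduced SA-BFGS, which applies the step size of (Gao & Goldfarb, 2019) to a new empirical objective at each iteration. They proved R-superlinear convergence for superlinearly growing batches, assuming self-concordance, uniform Hessian bounds, and bounded iterates. Their finite-sample analysis uses batches of order $\epsilon^{-2}$, up to logarithms, with constants that depend on the condition number. The main reason to use BFGS, however, is to avoid paying for ill-conditioning. We ask whether this benefit survives when cost is measured in samples.

For the classical update it does not. Theorem E.1 gives a noisy quadratic with condition number $\kappa$ on which BFGS, started from the identity, needs $\Omega(\kappa)$ samples for all step sizes and batch sizes. Without noise, two exact line searches solve it. Theorem E.2 gives the exponential bound stated in the abstract. In both examples, noise prevents BFGS from correcting an overestimated eigenvalue.

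Under Assumptions 1–3 below, a step cap and a scalar forgetting factor remove this obstruction. Theorem C.1 is a global, affine-invariant, polynomial bound for all but a small fraction of the iterates. Theorem D.1 adds restarts and attains the statistical constant of empirical risk minimization. Neither theorem assumes strong convexity, Lipschitz gradients, bounded iterates, or nondegenerate noise. Both use the problem constants to choose batch sizes and run lengths, and their costs are polynomial in the inverse failure probability.

**Earlier work.** Gradient differences on a common batch go back to (Schraudolph et al., 2007). The analyses of (Mokhtari & Ribeiro, 2014) and (Byrd et al., 2016) bound the eigenvalues of the scaling matrices, and do not improve on the conditioning dependence of stochastic gradient descent. Xie et al. (2020) treat BFGS with bounded errors on smooth, strongly convex functions. Jin and Mokhtari (2021) use BFGS on growing samples, starting from an accurate solution and a computed Hessian. For exact gradients, Rodomanov and Nesterov (2021) obtain local bounds involving $n\log\kappa$, and Jin and Mokhtari (2025) give a global analysis under strong self-concordance.

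Guarantees free of the condition number are known for methods that sketch the Hessian (Pilanci & Wainwright, 2017) and for the empirical minimizer itself (Ostrovskii & Bach, 2021). The streaming method of (Frostig et al., 2015) matches that minimizer after a burn-in polynomial in $\kappa$. We know of no earlier global sample bound, polylogarithmic in $\kappa_0$, for a BFGS method that learns curvature only from its own noisy steps.

Forgetting factors are standard in recursive least squares (Ljung & Söderström, 1983), and rescaled quasi-Newton updates appear in (Oren & Luenberger, 1974). Our lower bounds are stochastic counterparts of an observation of Powell (1986), who showed that DFP, unlike BFGS, corrects large eigenvalues very slowly.

## B. The Self-Concordant Sampling Framework

We consider
$$\min_{x\in\Omega}F(x)=\mathbb E f(x,\xi),$$
where $\Omega\subseteq\mathbb R^n$ is open and convex, and the first two derivatives commute with the expectation. Write $G(x)=\nabla^2F(x)$ and $\|u\|_x=(u^TG(x)u)^{1/2}$, and let $\|\cdot\|_x^*$ be the dual norm. A closed convex $C^3$ function $\phi$ with domain $\Omega$ is *standard self-concordant* if $|D^3\phi[u,u,u]|\le2(D^2\phi[u,u])^{3/2}$.

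**Assumptions:**

1. $F$ and every empirical average of the functions $f(\cdot,\xi)$ are standard self-concordant. Moreover, $G(x)\succ0$ and $F$ has a minimizer $x^*$.
2. There is $L\ge1$ such that $\nabla^2f(x,\xi)\preceq L\,G(x)$ for all $x$ and $\xi$.
3. $\sigma^2=\mathbb E(\|\nabla f(x^*,\xi)\|^*_{x^*})^2$ is finite.

The condition on empirical averages is taken from (Zhou et al., 2017). The constant $L$ is affine-invariant. It equals $1$ when the randomness enters through a linear term, as in exponential families. For least squares it is the largest leverage of a sample.

Define
$$h(x)=F(x)-F(x^*),\qquad \Delta=h(x_0),\qquad v(x)=\mathbb E\big(\|\nabla f(x,\xi)-\nabla F(x)\|_x^*\big)^2 .$$
For an initial matrix $B_0\succ0$, let $\kappa_0$ be the least number with $\kappa_0^{-1}G(x_0)\preceq B_0\preceq\kappa_0G(x_0)$. Unless stated otherwise, $c$ and $C$ are positive absolute constants whose values may change.

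At step $k$ we average a fresh batch to form $F_k$. We set $g_k=\nabla F_k(x_k)$ and $d_k=-B_k^{-1}g_k$, and update
$$s_k=t_kd_k,\qquad x_{k+1}=x_k+s_k,\qquad y_k=\nabla F_k(x_{k+1})-g_k,$$
$$B_{k+1}=\vartheta\left(B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}\right).\tag{1}$$
The classical update has $\vartheta=1$. The *adaptive step with cap* $\tau\in(0,1]$ is
$$t_k=\frac{\rho_k/\delta_k^2}{1+\eta_k/\tau},\qquad \rho_k=-g_k^Td_k,\quad \delta_k^2=d_k^T\nabla^2F_k(x_k)d_k,\quad \eta_k=\frac{\rho_k}{\delta_k}.\tag{2}$$
If $\delta_k=0$, we keep $x_k$ and put $B_{k+1}=\vartheta B_k$.

SA-BFGS uses $\tau=\vartheta=1$, and substitutes a gradient step when a Wolfe test fails. We call (1)–(2) with $\vartheta=e^{-4\tau}$, and no such test, **SA-BFGS with forgetting**. An iteration costs two batch gradients, one directional second derivative, and $O(n^2)$ further operations.

We use the following standard facts. Let $\omega(r)=r-\log(1+r)$ and $\omega_*(r)=\omega(-r)$, so that $\omega_*(r)\le r^2/(2(1-r))$ for $0\le r<1$.

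**Theorem B.1** (Chapter 5, (Nesterov, 2018)). *Let $\phi$ be standard self-concordant, take local norms with respect to $\phi$, and put $r=\|y-x\|_x$.*

1. *If $r<1$, then $y\in\Omega$ and $(1-r)^2\nabla^2\phi(x)\preceq\nabla^2\phi(y)\preceq(1-r)^{-2}\nabla^2\phi(x)$.*
2. *For $x,y\in\Omega$, with the upper bounds requiring $r<1$,*
$$\omega(r)\le\phi(y)-\phi(x)-\nabla\phi(x)^T(y-x)\le\omega_*(r),$$
$$\frac{r^2}{1+r}\le(\nabla\phi(y)-\nabla\phi(x))^T(y-x)\le\frac{r^2}{1-r}.$$
3. *Let $\nabla^2\phi\succ0$ and $\lambda=\|\nabla\phi(x)\|_x^*$. Then $\phi(x)-\inf\phi\ge\omega(\lambda)$. If $\lambda<1$, a minimizer $\tilde x$ exists, $\phi(x)-\phi(\tilde x)\le\omega_*(\lambda)$, and $\|x-\tilde x\|_x\le\lambda/(1-\lambda)$.*

The next lemma transfers information from the minimizer to every level set.

**Lemma B.2.** *For $x\in\Omega$ and $h=h(x)$,*
$$e^{-C(1+h)}G(x^*)\preceq G(x)\preceq e^{C(1+h)}G(x^*),\qquad v(x)\le C(1+h)^2\big(\sigma^2+L(h+h^2)\big).$$

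*Proof.* Put $w=x-x^*$, $x_t=x^*+tw$, and $\psi(t)=\|w\|_{x_t}$. The function $\phi_t=F-\langle\nabla F(x_t),\cdot\rangle$ is minimized at $x_t$. Since $\nabla F(x_t)^Tw\ge0$, we have $\phi_t(x)-\phi_t(x_t)\le h$.

Let $t_1$ be the first $t$ with $(1-t)\psi(t)\le\frac12$. Before $t_1$ we have $\psi\le2(1-t)\psi^2$, and $\int_0^1(1-t)\psi^2dt=h$. After $t_1$ we have $\psi\le2\psi(t_1)$, and $\omega((1-t_1)\psi(t_1))\le h$. Hence
$$\int_0^1\psi(t)\,dt\le2h+C\sqrt h .\tag{3}$$
Integrating Theorem B.1(1) along the segment gives the first claim.

By Theorem B.1(3), $\|\nabla\phi_t(x)\|_x^*\le C(1+h)$. If $\|u\|_x=\frac12$, then $\phi_t(x\pm u)-\phi_t(x_t)\le C(1+h)$, so $\|x\pm u-x_t\|_{x_t}\le C(1+h)$. Subtracting and dualizing gives $\|\cdot\|_x^*\le C(1+h)\|\cdot\|_{x_t}^*$.

Assumption 2 implies that, for all $y$ and $u$,
$$\mathbb E\big(\|(\nabla^2f(y,\xi)-G(y))u\|_y^*\big)^2\le\mathbb E\,u^T\nabla^2f(y,\xi)G(y)^{-1}\nabla^2f(y,\xi)u\le L\|u\|_y^2.\tag{4}$$
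The second claim follows from (3), (4), and Minkowski's inequality applied to
$$\nabla f(x,\xi)-\nabla F(x)=\nabla f(x^*,\xi)+\int_0^1(\nabla^2f(x_t,\xi)-G(x_t))w\,dt.\qquad\square$$

## C. Convergence of SA-BFGS with Forgetting

**Theorem C.1.** *There are absolute constants $C_0,C_1$ for which the following holds under Assumptions 1–3. Let $0<\epsilon\le1$ and $0<p\le\frac12$, and set*
$$\Lambda=1+\Delta+\log\kappa_0+\tfrac1n\log\epsilon^{-1},\qquad \tau=\frac p{100n},\qquad K=\Big\lceil\frac{C_0n\Lambda}{p^2}\Big\rceil .$$
*Let $V=\sup\{v(x):h(x)\le C_0\Lambda\}$, so that $V\le C(\sigma^2\Lambda^2+L\Lambda^4)$. Run SA-BFGS with forgetting with a constant batch size*
$$m\ge C_1p^{-4}\Big(\frac{\sigma^2}\epsilon+V+L\log(nK)\Big).$$
*With probability at least $1-p$, all but $pK$ of $x_0,\dots,x_{K-1}$ satisfy $h(x_k)\le\epsilon$. In particular, a uniformly chosen iterate is $\epsilon$-optimal with probability at least $1-2p$.*

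The proof uses the trace and determinant potential of (Byrd & Nocedal, 1989), measured against the moving Hessian $G(x_k)$. The cap limits how fast this Hessian can shrink, and the forgetting factor makes $B_k$ shrink faster.

Put $a=p/100$, and let $\mathcal E$ be the event that
$$(1-a)G(x_k)\preceq\nabla^2F_k(x_k)\preceq(1+a)G(x_k)\quad\text{for all }k<K.$$
We recall the matrix Chernoff inequality (Tropp, 2012). An average of $m$ independent matrices with mean $I$ and spectrum in $[0,L]$ has an eigenvalue outside $[1-a,1+a]$ with probability at most $2ne^{-a^2m/(3L)}$. Each batch is independent of the current iterate, so $\mathbb P(\mathcal E)\ge1-p/2$ when $C_1$ is large.

Call step $k$ *good* if $\cos\theta_k\ge\frac12$, where
$$\cos\theta_k=\frac{-g_k^Td_k}{\|g_k\|_{x_k}^*\|d_k\|_{x_k}}.$$
When $g_k=0$ we set $\cos\theta_k=1$. On $\mathcal E$, this is the only case in which $\delta_k=0$.

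**Lemma C.2.** *On $\mathcal E$, at most $0.22pK+C(1+\log\kappa_0)/\tau$ of the first $K$ steps are not good.*

*Proof.* Let $M_k=G(x_k)^{-1/2}B_kG(x_k)^{-1/2}$. For a single step, use coordinates in which $G(x_k)=I$. Write $M=M_k$, and let $M^+$ be its BFGS update before multiplication by $\vartheta$. If $g_k=0$, take $M^+=M$, and the three recursions obtained below hold trivially.

Since $t_k\delta_k<\tau$, we have $\|s_k\|_{x_k}\le1.1\tau$. Thus $e^{-3\tau}G(x_k)\preceq G(x_{k+1})\preceq e^{3\tau}G(x_k)$, and the ordered eigenvalues satisfy
$$e^{-7\tau}\lambda_i(M^+)\le\lambda_i(M_{k+1})\le e^{-\tau}\lambda_i(M^+).\tag{5}$$
Self-concordance of $F_k$ gives $y=\bar Gs$ with $e^{-b}I\preceq\bar G\preceq e^bI$, where $b=2a+3\tau\le p/20$. With $q=s^TMs/\|s\|^2$, the BFGS formulas yield
$$\operatorname{Tr}M^+\le\operatorname{Tr}M-\frac q{\cos^2\theta_k}+e^b,\qquad \log\det M^+\ge\log\det M-\log q-b.\tag{6}$$

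First, (5) and (6) give $\operatorname{Tr}M_{k+1}\le e^{-\tau}(\operatorname{Tr}M_k+2)$. At time $k_0=\lceil\tau^{-1}\log\kappa_0\rceil<K$ we therefore have $\operatorname{Tr}M_{k_0}\le n+2/\tau$.

Second, we control the small eigenvalues using $W(M)=\log\det(I+M)-\log\det M$. Subtracting $Mss^TM/(s^TMs)$ multiplies $\det(I+M)$ by
$$\frac{s^TM(I+M)^{-1}s}{s^TMs}\le\frac1q .$$
Adding $yy^T/(y^Ts)$ then multiplies it by at most $1+e^b$. Hence
$$W(M_{k+1})\le W(M_k)+\log(1+e^b)+b+7n\tau\le W(M_k)+1.$$
Let $\Psi(M)=\operatorname{Tr}M-\log\det M>0$. Since $-\log\det M\le W(M)$,
$$\Psi(M_{k_0})\le n+2/\tau+n\log(1+\kappa_0)+k_0\le C(1+\log\kappa_0)/\tau.$$

Third, apply $\log z-z\le-1$ with $z=q/\cos^2\theta_k$ in (6). Together with (5), this gives
$$\Psi(M_{k+1})-\Psi(M_k)\le\log\cos^2\theta_k+e^b-1+b+7n\tau\le\log\cos^2\theta_k+0.22p.$$
A step that is not good has $\log\cos^2\theta_k<-1$. Sum from $k_0$ to $K-1$, and count the first $k_0$ steps separately. $\square$

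The matrices $B_k$ may still be nearly singular, and $d_k$ is correlated with the noise. The next lemma bounds the damage done by any step, whatever its direction. Put $h_k=h(x_k)$ and $e_k=\|g_k-\nabla F(x_k)\|_{x_k}^*$, and define
$$\chi(z)=\min\{z^2,\tau z\},\qquad \ell(h)=\min\{1,\sqrt{\max(h,\epsilon)}\}.$$
Let $I_k$ be the indicator that step $k$ is good and $h_k>\epsilon$.

**Lemma C.3.** *On $\mathcal E$, for every $k<K$,*
$$h_{k+1}-h_k\le7\chi(e_k)-\tfrac1{960}I_k\,\chi(\ell(h_k)).$$

*Proof.* Let $r=\|s_k\|_{x_k}$ and $\hat\eta=\|g_k\|_{x_k}^*\cos\theta_k$. If $g_k\neq0$, then $\delta_k/\|d_k\|_{x_k}\in[0.99,1.01]$. In all cases, (2) gives
$$0.49\min\{\hat\eta,\tau\}\le r\le1.03\min\{\hat\eta,\tau\}.$$
By Theorem B.1(2),
$$h_{k+1}-h_k\le r(e_k-\hat\eta)+\omega_*(r)\le r(e_k-0.2\hat\eta)-0.2\,r\hat\eta .$$
The first term on the right is positive only if $\hat\eta<5e_k$, and is then at most $6\chi(e_k)$. Therefore
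$$h_{k+1}-h_k\le6\chi(e_k)-\chi(\hat\eta)/15 .$$
Let $\lambda=\|\nabla F(x_k)\|_{x_k}^*$. On a good step $\lambda\le2\hat\eta+e_k$, so $\chi(\lambda)\le16\chi(\hat\eta)+4\chi(e_k)$. Theorem B.1(3) gives $\lambda\ge\min\{\sqrt{h_k},\frac12\}$, so $\chi(\lambda)\ge\frac14\chi(\ell(h_k))$ when $h_k>\epsilon$. Substituting these bounds proves the lemma. $\square$

*Proof of Theorem C.1.* Define
$$\Phi(h)=\int_0^h\frac{du}{\chi(\ell(u))}.$$
This function is nonnegative and concave, with $\Phi'\ge1/\tau$ and
$$\Phi(\Delta)\le1+\log\epsilon^{-1}+(2+\Delta)/\tau\le C\Lambda/\tau .$$
Put $z_k=e_k/\ell(h_k)$. Since $\chi(z\ell)\le(z+z^2)\chi(\ell)$, concavity and Lemma C.3 give, on $\mathcal E$,
$$\Phi(h_{k+1})\le\Phi(h_k)+7(z_k+z_k^2)-I_k/960.\tag{7}$$

Let $T$ be the smaller of $K$ and the first $k$ with $h_k>C_0\Lambda$. For $k<T$, use Lemma B.2 when $h_k\le1$, and the definition of $V$ otherwise. This yields
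$$\mathbb E[z_k^2\mid\text{past}]=\frac{v(x_k)}{m\,\ell(h_k)^2}\le\frac{C(\sigma^2/\epsilon+L+V)}m\le\frac{Cp^4}{C_1}.$$
For large $C_1$, Markov's inequality shows that
$$7\sum_{k<T}(z_k+z_k^2)\le pK/2000$$
with probability at least $1-p/2$. Suppose that this event and $\mathcal E$ both occur.

Summing (7) gives $h_T\le\Delta+\tau pK/2000\le C_0\Lambda$, so $T=K$. It also gives
$$\sum_{k<K}I_k\le0.48pK+C\Lambda/\tau.$$
By Lemma C.2, at most $0.7pK+C\Lambda/\tau$ indices have $h_k>\epsilon$. This is at most $pK$ when $C_0$ is large. $\square$

## D. Matching the Empirical Risk Minimizer

Let $F_S$ be the average over a batch $S$ of size $M$. The first-order term in the error of its minimizer is $-G(x^*)^{-1}\nabla F_S(x^*)$. Half the expected squared local norm of this term is $\sigma^2/(2M)$, the classical asymptotic excess risk. We recover this term using the control variate of (Johnson & Zhang, 2013), in the streaming form of (Frostig et al., 2015).

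A *corrected run* from $\hat x$ draws a fresh batch $S$ and computes $\nabla F_S(\hat x)$. It then applies the method of Theorem C.1, from $(\hat x,B_0)$ and with further fresh samples, to
$$\tilde f(x,\xi)=f(x,\xi)-\langle\nabla f(\hat x,\xi)-\nabla F_S(\hat x),x\rangle .$$
It returns a uniformly chosen iterate. Each sample enters at most three gradients and one directional second derivative, and is then discarded.

**Theorem D.1.** *Suppose that Assumptions 1–3 hold with $\sigma>0$. Let $0<p\le\frac12$, and put $\Gamma=\Delta+\log(n\kappa_0)+\log(8+M/\sigma^2)$. There is an absolute constant $C_2$ such that, if*
$$M\ge n(\sigma^2+L)(\Gamma/p)^{C_2},$$
*the following holds. One ordinary run followed by at most $\Gamma+1$ corrected runs, with the parameters given below, draws at most $(1+p)M$ samples. The last batch $S$ has size $M$, and with probability at least $1-p$ the output satisfies*
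$$\big\|x_{\rm out}-x^*+G(x^*)^{-1}\nabla F_S(x^*)\big\|_{x^*}\le\frac{p\,\sigma}{\sqrt M}.$$

By affine invariance, we may take $G(x^*)=I$ for the rest of this section.

**Lemma D.2.** *Let $\|\hat x-x^*\|\le R\le c$ and $q,\theta\in(0,\frac12]$, and suppose that $q|S|\ge\max\{L,\sigma^2/R^2\}$. Perform a corrected run with accuracy $\theta^2R^2$ and confidence parameter $q$. With probability at least $1-4q$, its output $x^+$ and the vector $w=\nabla F_S(x^*)$ satisfy*
$$\|w\|\le\frac\sigma{\sqrt{q|S|}},\qquad \|x^+-x^*+w\|\le CR\Big(\sqrt{\frac L{q|S|}}+R+\theta\Big).$$
*In choosing the run length and batch size, $\sigma^2$ may be replaced by $CLR^2$, and $\Lambda$ by $C(1+\Delta+\log\frac{\kappa_0}{\theta R})$.*

*Proof.* The mean of $\tilde f$ is $\tilde F=F+\langle e,\cdot\rangle$, where $e=\nabla F_S(\hat x)-\nabla F(\hat x)$. For $x,x'$ within distance $\frac12$ of $x^*$, inequality (4) shows that $\nabla f(x,\xi)-\nabla f(x',\xi)$ has total variance at most $CL\|x-x'\|^2$. Hence, with probability at least $1-2q$,
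$$\|w\|\le\sigma/\sqrt{q|S|},\qquad\|e-w\|\le CR\sqrt{L/(q|S|)}.$$
Condition on such a batch, so that $\|e\|\le CR$. By Theorem B.1, $\tilde F$ has a minimizer $\tilde x$ with $\|\tilde x-x^*\|\le CR$. The equation $\nabla F(\tilde x)=-e$ and Theorem B.1(1) give $\|\tilde x-x^*+e\|\le CR^2$.

The corrected problem satisfies Assumptions 1–3 with the same $L$. Its gradient variance at $\tilde x$ is at most $CLR^2$, and its initial gap is at most $CR^2$. By Lemma B.2, $B_0$ is within a factor $\kappa_0e^{C(1+\Delta)}$ of $G(\hat x)$. The proof of Theorem C.1 uses only upper bounds on these quantities. It gives $\|x^+-\tilde x\|\le C\theta R$ with probability at least $1-2q$, and the triangle inequality finishes the proof. $\square$

*Proof of Theorem D.1.* Set $q=p/(8\Gamma)$, $M'=\lfloor qM\rfloor$, and $R_j=2^{-j}R_0$, where $R_0$ is a small absolute constant. Let $J$ be the first index with $R_J<4\sigma/\sqrt{qM'}$. For large $C_2$, we have $1\le J\le\Gamma$ and
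$$\frac{2\sigma}{\sqrt{qM'}}\le R_J\le\frac{C\Gamma}p\cdot\frac\sigma{\sqrt M}.$$

An ordinary run with accuracy $\omega(R_0)$ and confidence parameter $q$ reaches distance $R_0$ from $x^*$. For $j=0,\dots,J-1$, apply Lemma D.2 with $R=R_j$, $|S|=M'$, and a small absolute $\theta$. Both bounds in that lemma are at most $R_j/4$, so the new distance is at most $R_{j+1}$.

Apply the lemma once more with $R=R_J$, $|S|=M$, and $\theta=cp^2/\Gamma$. For large $C_2$, both $R_J$ and $\sqrt{L/(qM)}$ are at most $\theta$. This gives the stated error.

The total failure probability is at most $2q+4q(J+1)\le p$. The intermediate batches contain at most $JM'\le pM/8$ samples. The BFGS iterations draw at most $n(\sigma^2+L)(\Gamma/p)^C$ samples in all, which is at most $pM/2$ for large $C_2$. $\square$

## E. Slow Convergence without Forgetting

Throughout this section $\vartheta=1$. The batch size $m_k\ge1$ may depend arbitrarily on the past, and $t_k$ may also depend on the current batch. An iterate $x_k$ is *within budget $N$* if $\sum_{j<k}m_j\le N$.

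**Theorem E.1.** *Let $n\ge4$, $\kappa\ge1$, and $0<\sigma\le1$. There is a quadratic problem satisfying Assumptions 1–3, with Hessian $\operatorname{diag}(1,\dots,1,1/\kappa)$, $L=1$, variance $\sigma^2$, and $\Delta=\frac12$, that has the following property. For $B_0=I$ and any nonzero step sizes,*
$$\mathbb P\big(h(x_k)<\tfrac18\text{ for some }x_k\text{ within budget }N\big)\le\frac{100N}{\kappa\sigma^2}.$$

*Proof.* We describe the problem in coordinates where its Hessian is $I$. Take $f(x,\xi)=\frac12\|x-\xi\|^2$ with $\xi\sim\mathcal N(0,\sigma^2I/n)$. In these coordinates $B_0=I+(\kappa-1)u_0u_0^T$ for a unit vector $u_0$, and we choose $x_0=u_0$.

Suppose that $B=I+(b-1)uu^T$ with $\|u\|=1$, and put $a=u^Tx$. Let $\bar\xi$ be the batch mean. Decompose $g=x-\bar\xi=\gamma u+g_\perp$ with $g_\perp\perp u$. Almost surely $g_\perp\ne0$. The step is parallel to $g_\perp+\gamma u/b$, and $y=s$. Thus $B^+$ fixes $s$ and every vector orthogonal to both $u$ and $g_\perp$. It has the same form as $B$, with
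$$u^+=\frac{u-\theta g_\perp/\|g_\perp\|}{\sqrt{1+\theta^2}},\qquad\theta=\frac\gamma{b\|g_\perp\|}.$$
The trace formula gives
$$b^+=b+1-\frac{\|g_\perp\|^2+\gamma^2}{\|g_\perp\|^2+\gamma^2/b}\ge b-\frac{\gamma^2}{\|g_\perp\|^2}.$$
Since $u^+\perp s$, we have $a^+=(u^+)^Tx$ whatever the step size. Using $x=g+\bar\xi$, we obtain
$$|a^+-a|\le\frac{|a|\theta^2}2+\frac{|\gamma|}b\Big(1+\frac{\|\bar\xi_\perp\|}{\|g_\perp\|}\Big).$$

Given the past, $\gamma$ is independent of $(g_\perp,\bar\xi_\perp)$. A noncentral chi-square variable stochastically dominates the central one, so
$$\mathbb E\|g_\perp\|^{-2}\le\frac{nm}{(n-3)\sigma^2}\le\frac{4m}{\sigma^2}.$$
Cauchy–Schwarz then gives $\mathbb E(\|\bar\xi_\perp\|/\|g_\perp\|)\le2$. While $b\ge\kappa/2$ and $|a-1|\le\frac12$, we also have $\mathbb E\gamma^2\le\frac52$. Conditionally on the past, therefore,
$$\mathbb E(b-b^+)_+\le\frac{10m}{\sigma^2},\qquad\mathbb E|a^+-a|\le\frac{40m}{\kappa\sigma^2}.$$
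Sum until the budget is exhausted or one of the two conditions fails. By Markov's inequality, a failure occurs with probability at most $(20+80)N/(\kappa\sigma^2)$. Otherwise $h(x)\ge a^2/2\ge\frac18$ throughout. $\square$

In this example the initial matrix overestimates the Hessian. On a self-concordant function, the method can create such an overestimate by itself.

**Theorem E.2.** *Fix $c_0>0$ and one of the following step rules:*

- *steps satisfying the Armijo–Wolfe conditions $F_k(x_{k+1})\le F_k(x_k)+\alpha g_k^Ts_k$ and $\nabla F_k(x_{k+1})^Ts_k\ge\beta g_k^Ts_k$, with $t_k>0$ and fixed $0<\alpha<\beta<1$;*
- *the adaptive step (2), with fixed $\tau\in(0,1]$.*

*For every sufficiently large $\Delta$ and every $0<\varsigma\le\frac12$, there is a problem satisfying Assumptions 1–3 with $n=2$, $L=1$, $\sigma\le\varsigma$, and initial gap $\Delta$, such that for $B_0=c_0G(x_0)$,*
$$\mathbb P\big(h(x_k)\le\tfrac14\text{ for some }x_k\text{ within budget }e^{\Delta/4}\big)\le e^{-\Delta/12}/\varsigma .$$
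*The same holds for SA-BFGS with its Wolfe test, if the test uses $\beta\ge6/7$.*

The multiple $c_0$ is fixed before $\Delta$. We make no claim about initial matrices that are scaled down as $\Delta$ grows. Constants below may depend on $c_0$ and the step rule.

Write $x=(u,z)$ and $w=z/u$. On the cone $|z|<u$, take
$$f(u,z,\xi)=-\log(u^2-z^2)+(2+\xi)u-z,\qquad \xi\sim\text{Uniform}[-\varsigma,\varsigma],\qquad x_0=(1/R,0).$$
Every empirical average is $-\log(u+z)-\log(u-z)$ plus a linear function, so the assumptions hold with $L=1$. At the minimizer, $u+z=2$ and $u-z=\frac23$. This gives $\sigma\le\varsigma$ and $F(x^*)=2-\log\frac43$.

Choose $R>1$ so that the initial gap is $\Delta$. Then $R\ge e^{\Delta/2}$ for large $\Delta$, and $G(x_0)=2R^2I$. If $|w|\le0.01$, then $F\ge-2\log u+1.99u$, which implies $h>\frac14$. It suffices to show that $w$ stays small.

Let $r=B_{22}$, $\mu=-B_{12}/B_{22}$, and $a=(B^{-1})_{11}$, so that
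$$s^TBs=s_1^2/a+r(s_2-\mu s_1)^2.$$
For the batch gradient $g=(g_u,g_z)$, put $\gamma=g_u+\mu g_z$. Note that $g_z=2w/(u(1-w^2))-1$ contains no noise.

**Lemma E.3.** *If $\gamma\ne0$, the slope $\tilde\mu=s_2/s_1$ of the step and the updated parameters satisfy*
$$\tilde\mu=\mu+\frac{g_z}{ra\gamma},\qquad r^+\ge r-\frac{g_z^2}{a\gamma^2},\qquad\mu^+=\tilde\mu-\frac{y_2}{r^+s_1},\qquad a^+\ge\frac{s_1^2}{y^Ts}.$$

*Proof.* We have $B^{-1}g=a\gamma(1,\mu)+(0,g_z/r)$, which gives the first formula and $g^TB^{-1}g\ge a\gamma^2$. The term subtracted in (1) is $gg^T/(g^TB^{-1}g)$, which gives the second. The last two follow from the second row of $B^+s=y$ and from $s^TB^+s\ge s_1^2/a^+$. $\square$

**Lemma E.4.** *There are constants $0<u_-\le\frac14$ and $U\ge2$ such that every Armijo–Wolfe step with $u\le U$ and $|w|,|\tilde\mu|\le\frac1{10}$ has the following properties.*

1. *$u^+\le U$. If $u\ge\frac14$, then $u^+\ge u_-$.*
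2. *If $u\le\frac14$, then $(1+c)u\le u^+\le Cu$.*
3. *If also $|w^+|\le\frac1{10}$, then $a^+\ge c(u^+)^2$ and $|y_2|\le C\max\{|w|,|w^+|,|\tilde\mu|\}\,|s_1|/u^2$.*

*Proof.* The derivative of $F_k$ along $(1,\tilde\mu)$ is
$$D=-\frac{2(1-\tilde\mu w)}{u(1-w^2)}+2+\bar\xi-\tilde\mu\in\Big[1.4-\frac{2.06}u,\ 2.6-\frac{1.98}u\Big].\tag{8}$$
Thus $D\le-1/u$ when $u\le\frac14$, and $D>0$ when $u\ge2$. Along a step that increases $u$, the ratio $z/u$ stays between $w$ and $\tilde\mu$.

If $u\le\frac14$, the Armijo condition gives $-2\log(u^+/u)-1\le-\alpha(u^+/u-1)$, so $u^+\le Cu$. The Wolfe condition requires $D$ to increase by at least $(1-\beta)/u$, while its derivative along the step is at most $C/u^2$. This proves statement 2.

Everywhere $F_k\ge-2\log u+u/2$. If $\frac14\le u\le2$, descent therefore bounds $u^+$ by a constant. If $u\ge2$, then $u^+<u$. These facts and statement 2 determine $U$. For $\frac14\le u\le U$, descent and the same inequality bound $u^+$ below. This proves statement 1.

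In all cases $u^+/u$ lies between positive constants. On the convex cone $|w|\le\frac1{10}$, we have $\|G\|\le C/u^2$ and $|G_{12}|\le C|w|/u^2$. Integrating along the step and using Lemma E.3 proves statement 3. $\square$

*Proof of Theorem E.2.* Put $N=R^{1/2}$ and $\zeta=R^{-2/3}$. Given the past, $\gamma_k$ is a constant plus $\bar\xi_k$, whose density is at most $m_k/(2\varsigma)$. Outside an event of probability at most $N\zeta/\varsigma=R^{-1/6}/\varsigma$, every step within budget $N$ has $|\gamma_k|\ge\zeta$. There are at most $N$ such steps.

Fix such a path, and first consider Armijo–Wolfe steps. We show by induction that, for large $R$,
$$r\ge c_0R^2,\qquad a\ge cu^2,\qquad u\le U,\qquad Q:=\max\{|w|,|\mu|\}\le0.01 .\tag{9}$$
Initially $r=2c_0R^2$, $a=u^2/(2c_0)$, and $Q=0$. At each step we first bound $\tilde\mu$, then $u^+$ and $w^+$, and finally $r^+$, $\mu^+$, and $a^+$.

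*Before $u$ first exceeds $\frac14$.* Formula (8), with $\mu$ in place of $\tilde\mu$, gives $|\gamma|\ge1/u$. Also $|g_z|\le C(Q/u+1)$ and $Ru\ge1$. Lemmas E.3 and E.4 yield
$$\max\{|\tilde\mu|,Q^+\}\le\Big(1+\frac C{(Ru)^2}\Big)Q+\frac C{R^2u},\qquad r^+\ge r-C(Q/u+1)^2 .$$
Since $Ru_k\ge(1+c)^k$, the first recursion gives $Q\le C/R$ throughout this phase. The phase lasts $O(\log R)$ steps, and $r$ decreases by $O(\log R)$ in total. Thus (9) persists.

*Afterwards.* Now $u$ remains in $[u_-,U]$, and $|g_z|\le C$. The same lemmas give
$$|\tilde\mu-\mu|+|\mu^+-\tilde\mu|\le\frac C{R^2\zeta},\qquad r^+\ge r-\frac C{\zeta^2},\qquad|z^+-z|\le U|\tilde\mu| .$$
Over at most $N$ steps, all slopes are $O(R^{-5/6})$, so $w=O(R^{-1/3})$. The total decrease of $r$ is $O(R^{11/6})$. This closes the induction. Since $R\ge e^{\Delta/2}$, the stated budget and probability follow.

It remains to include the adaptive step. It satisfies $t_k\delta_k\le\eta_k/(1+\eta_k)$. By Theorem B.1(2), it obeys the Armijo condition with $\alpha=\frac12$, and
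$$-\rho_k+\frac{\rho_k}{1+\eta_k+\eta_k/\tau}\le\nabla F_k(x_{k+1})^Td_k\le0 .$$
Within the induction, the upper bound and (8) keep $u\le2$, so $|D|\le3.22/u$. The curvature along $(1,\tilde\mu)$ is at least $2(0.9/1.1)^2/u^2$, and hence $\eta_k\le3$. The lower bound now gives the Wolfe condition with $\beta=1-1/(4+3/\tau)$, so the induction applies unchanged. For $\tau=1$ this value is $6/7$, and SA-BFGS never takes its substitute gradient step. $\square$

On this example, $u=O(\Delta)$ on the level set used in Theorem C.1, and $v(x)\le Cu^2$. For fixed $p$, SA-BFGS with forgetting therefore reaches gap $\frac14$ with $O(\Delta^3)$ samples. With the same step rule and $\vartheta=1$, it needs more than $e^{\Delta/4}$ samples with probability tending to one.
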